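# Overfitting of Gaussian Kernel Ridgeless Regression with Varying Bandwidth: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Medvedev, Vardi and Srebro classified the predicted risk of Gaussian kernel interpolation on a sphere of fixed dimension according to how the bandwidth scales with the sample size. We give a short proof of their theorem. All three regimes follow from two finite-sample inequalities, one proved by summation by parts and the other by counting. The proof uses no effective ranks, no estimates of spectral tails and no Bessel functions. It also improves the error term for small bandwidths and answers their question about small noise at the critical bandwidth. As in the original theorem, the statements concern the risk predicted from the kernel eigenstructure.

## 1 Introduction

When a Gaussian kernel interpolates noisy data, the outcome depends on how its bandwidth compares with the spacing of the sample. For $m$ uniform points on $\mathbb S^{d-1}$, this spacing has order $m^{-1/(d-1)}$. Medvedev, Vardi and Srebro [7, Theorem 3] proved that the predicted risk has three regimes. Far below this scale, interpolation is asymptotically no better than predicting zero. Far above it, the predicted risk diverges. At the scale itself, it stays bounded and separated from the Bayes risk.

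Their proof starts from inequalities for Bessel functions and derives estimates for ratios of distant eigenvalues. It then sums the spectrum in blocks to estimate effective ranks, separately in each regime, and applies several theorems of Zhou et al. [12]. Further arguments control the bias.

We work directly with the equation that defines the effective regularization. After a summation by parts, this equation itself bounds the contribution of all high frequencies, so the tail of the spectrum never has to be estimated. The complete proof takes about two pages and imports only textbook facts about spherical harmonics. We do not treat the separate results of [7] on increasing dimension.

### Related work

**Overfitting with a fixed kernel.** The terms benign, tempered and catastrophic follow Mallinar et al. [6], who showed that sufficiently fast eigenvalue decay makes the predicted risk diverge. Zhou et al. [12] characterized the three behaviors through effective ranks. Both papers use the risk formula of [4, 11]. Its accuracy in fixed dimension is a separate question [3, 5].

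**Varying bandwidth.** Rakhlin and Zhai [9] proved that tuning the bandwidth does not make Laplace kernel interpolation consistent in fixed dimension. The closest work to ours is [7], which contains the only earlier proof of Theorem 2 that we know. Our Lemma 5 merges two counting arguments from that proof, and the same counting appears in the analysis of parity by Simon et al. [11]. The new step is Lemma 4.

**Eigenvalues of the Gaussian kernel.** Minh, Niyogi and Yao [8] expressed these eigenvalues through modified Bessel functions. Our bounds on consecutive ratios are known. They go back to Amos [1], and [7] obtains them from [10]. We prove them directly, rederiving the classical three-term Bessel recurrence along the way.

## 2 Problem formulation and assumptions

**Ridgeless regression on the sphere.** Fix $d\ge2$ and put $D=d-1$. Given $m$ independent samples with inputs uniform on $\mathbb S^{d-1}$, let $\hat f_0$ be the interpolant of least norm in the reproducing kernel Hilbert space of
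$$K(x,x')=\exp\left(-\|x-x'\|^2/\tau^2\right),\qquad \tau=\tau_m>0 .$$
The integral operator of $K$ acts on spherical harmonics of degree $k\ge0$ as multiplication by a number $\lambda_k>0$ (see Appendix B). Let $N_k$ be the dimension of this space of harmonics, and let $M_k=N_0+\dots+N_k$. Mercer's theorem gives $\sum_kN_k\lambda_k=1$.

**The predicted risk.** Following [11], define the *effective regularization* $\kappa>0$ and the *learnabilities* $L_k\in(0,1)$ by
$$L_k=\frac{\lambda_k}{\lambda_k+\kappa},\qquad \sum_{k\ge0}N_kL_k=m. \tag{1}$$
The sum decreases continuously from $\infty$ to $0$ as $\kappa$ grows, so $\kappa$ exists and is unique. For a target $f^*$ with degree-$k$ components $f_k^*$, and noise variance $\sigma^2$, the *predicted risk* is
$$\tilde R(\hat f_0)=\frac1{1-s}\Big(\sigma^2+\sum_{k\ge0}(1-L_k)^2\|f_k^*\|^2\Big),\qquad s=\frac1m\sum_{k\ge0}N_kL_k^2 . \tag{2}$$
Norms of functions are taken in $L^2$ of the uniform probability measure. This is the formula used in [7], with equal eigenvalues grouped together. The factor $1/(1-s)$ is the overfitting coefficient, denoted there by $\mathcal E_0$. The null predictor has risk $\tilde R(0)=\sigma^2+\|f^*\|^2$.

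Interpreting (2) as the true test risk relies on the Gaussian design ansatz [12]. Our proofs concern (2) itself and do not use the ansatz.

## 3 Fixed dimension: Gaussian kernel with varying bandwidth

**Assumption 1 (Data and target).** The input $x$ is uniform on $\mathbb S^{d-1}$ and $y=f^*(x)+\xi$. Here $f^*\in L^2(\mathbb S^{d-1})$, and $\xi$ is independent of $x$, with mean zero and variance $\sigma^2>0$.

**Theorem 2 (The three bandwidth regimes; [7, Theorem 3]).** Suppose that Assumption 1 holds.

1. If $\tau_m=o(m^{-1/D})$, then $\tilde R(\hat f_0)\to\tilde R(0)$. Quantitatively, there is $c_d$ depending only on $d$ such that, whenever $\tau_m\le m^{-1/D}t(m)$ and $t(m)\le1$,
$$\sigma^2+\big(1-c_d\,t(m)^{D}\big)\|f^*\|^2<\tilde R(\hat f_0)\le\big(1+c_d\,t(m)^{D}\big)\tilde R(0).$$

2. If $\tau_m=\omega(m^{-1/D})$, then $\tilde R(\hat f_0)\to\infty$. In particular, $\tilde R(\hat f_0)>\tilde R(0)$ for all large $m$.

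3. If $\tau_m=\Theta(m^{-1/D})$, then $\limsup_m\tilde R(\hat f_0)<\infty$. Given $0<C_1\le C_2$, there are $\eta,\mu>0$ depending only on $d,C_1,C_2$ such that, for every $m\ge1$ with $C_1m^{-1/D}\le\tau_m\le C_2m^{-1/D}$,
$$\tilde R(\hat f_0)>\mu\|f^*\|^2+(1+\eta)\sigma^2 .$$
Thus $\tilde R(\hat f_0)>\tilde R(0)$ when $\sigma^2>\frac{1-\mu}{\eta}\|f^*\|^2$.

Part 1 is stronger than the version in [7], which has the error term $t(m)^{D/2}$ and does not identify the limit. In part 3, [7] prints $R$ in the limit superior. We read it as $\tilde R$, since that theorem is stated and proved for the predicted risk.

It is left open in [7] whether interpolation can beat the null predictor in the third regime when the noise is small. The same argument shows that it does, for every nonzero target.

**Corollary 3 (Small noise at the critical bandwidth).** Suppose that Assumption 1 holds and $C_1m^{-1/D}\le\tau_m\le C_2m^{-1/D}$ for all $m$. There is $c>0$, depending only on $d,C_1,C_2$, such that $\sigma^2<c\|f^*\|^2$ implies $\limsup_m\tilde R(\hat f_0)<\tilde R(0)$.

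## 4 Proofs outline

We need two facts about the spectrum, both proved in Appendix B. For all $k\ge0$, the multiplicities satisfy
$$\frac{(k+1)^D}{D!}\le M_k\le2(k+1)^D,\qquad kN_k\le DM_k, \tag{3}$$
and the relative gaps $g_k=\lambda_k/\lambda_{k+1}-1$ satisfy
$$\frac k2\,\tau^2<g_k<\Big(k+\frac d2\Big)\tau^2 . \tag{4}$$

In particular, $L_k$ is decreasing, so $0<s\le L_0$ by (1). Put $\rho=\lambda_0/\kappa$, so that $1-L_0=1/(1+\rho)$. Then $1+s<1/(1-s)\le1+\rho$, and (2) gives
$$(1+s)\,\sigma^2+\frac{\|f^*\|^2}{(1+\rho)^2}<\tilde R(\hat f_0)\le(1+\rho)\,\tilde R(0). \tag{5}$$
It remains to bound $s$ from below and $\rho$ from above in terms of
$$q=m\tau^D .$$
The three regimes are $q\to0$, $q\to\infty$ and $q=\Theta(1)$.

**The lower bound on $s$.** We compare the two sums
$$m(1-s)=\sum_kN_kL_k(1-L_k),\qquad m=\sum_kM_k(L_k-L_{k+1})$$
term by term. Once $k$ is large compared with $\max(1,1/\tau)$, each term of the first sum is a small fraction of the corresponding term of the second. Cauchy–Schwarz handles the remaining degrees.

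**The upper bound on $\rho$.** Eigenvalues of degree $O(1/\tau)$ are comparable to $\lambda_0$, and there are about $\tau^{-D}$ of them. Their learnabilities sum to at most $m$, which forces $\rho=O(q)$ when $q$ is bounded.

Appendix A gives both arguments in full.

## 5 Summary

The three bandwidth regimes follow from one lower bound on $s$ and one upper bound on $\rho$. The Gaussian form of the kernel enters only through (4), so the proof applies to any family of dot-product kernels on the sphere whose positive eigenvalues satisfy these gap bounds. At the critical bandwidth, the predicted risk is eventually below that of the null predictor for small noise and above it for large noise.

## Appendix A: Fixed dimension

In both lemmas, $m\ge1$ and $\tau>0$ are arbitrary.

**Lemma 4 (Lower bound on $s$).** For $0<\varepsilon<1$, put $B_\varepsilon=2(4D/\varepsilon)^D$. Then
$$1-s\le\varepsilon+\sqrt{\frac{B_\varepsilon\,s}{\min(m,q)}} .$$

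*Proof.* The definition of $L_k$ gives $L_k-L_{k+1}=g_kL_{k+1}(1-L_k)$. Hence
$$L_k(1-L_k)\le(L_k-L_{k+1})+L_{k+1}(1-L_k)=\Big(1+\frac1{g_k}\Big)(L_k-L_{k+1}).$$
Let $\theta=\min(1,\tau)$ and $\ell=\lceil 3D/(\varepsilon\theta)\rceil$. For $k\ge\ell$ we have $k\theta\ge3D/\varepsilon>1$, so (3) and (4) give
$$\frac{N_k}{M_k}\Big(1+\frac1{g_k}\Big)\le\frac Dk+\frac{2D}{(k\tau)^2}\le\frac{3D}{k\theta}\le\varepsilon .$$
Therefore
$$\sum_{k\ge\ell}N_kL_k(1-L_k)\le\varepsilon\sum_{k\ge0}M_k(L_k-L_{k+1})=\varepsilon\sum_{j\ge0}N_j\sum_{k\ge j}(L_k-L_{k+1})=\varepsilon m .$$
The exchange of sums is valid because all terms are nonnegative. The last equality is (1), which also ensures that $L_k\to0$.

For the remaining degrees, Cauchy–Schwarz gives
$$\sum_{k<\ell}N_kL_k(1-L_k)\le\sum_{k<\ell}N_kL_k\le\sqrt{M_{\ell-1}\,ms}.$$
Since $\ell\le4D/(\varepsilon\theta)$, we have $M_{\ell-1}\le2\ell^D\le B_\varepsilon\theta^{-D}$. The sums over $k\ge\ell$ and $k<\ell$ add up to $m(1-s)$. Divide by $m$ and use $m\theta^D=\min(m,q)$. ∎

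**Lemma 5 (Upper bound on $\rho$).** For each $Q>0$ there is $A_Q$, depending only on $d$ and $Q$, such that $\rho\le A_Q\,q$ whenever $q\le Q$.

*Proof.* Let $h=(2Q\cdot D!)^{1/D}$ and $\ell=\lfloor h/\tau\rfloor$. By (3), $M_\ell\ge2Q/\tau^D$. The learnabilities decrease, so (1) gives
$$L_\ell\le\frac m{M_\ell}\le\frac q{2Q}\le\frac12,\qquad\text{and hence}\qquad\frac{\lambda_\ell}{\kappa}=\frac{L_\ell}{1-L_\ell}\le\frac qQ .$$
For $k<\ell$, (4) gives $g_k\le d\ell\tau^2/2$. Thus
$$\rho=\frac{\lambda_\ell}{\kappa}\prod_{k<\ell}(1+g_k)\le\frac qQ\,e^{d\ell^2\tau^2/2}\le\frac{e^{dh^2/2}}{Q}\,q .\qquad∎$$

**Proof of Theorem 2.**

*Part 1.* Here $q\le t(m)^D\le1$, so Lemma 5 gives $\rho\le A_1t(m)^D$. Since $(1+\rho)^{-2}\ge1-2\rho$, both inequalities follow from (5) with $c_d=2A_1$. Taking $t(m)=\tau_mm^{1/D}\to0$ gives the limit.

*Part 2.* Here $\min(m,q)\to\infty$, so Lemma 4 gives $\limsup_m(1-s)\le\varepsilon$ for every $\varepsilon\in(0,1)$. Hence $\tilde R(\hat f_0)\ge\sigma^2/(1-s)\to\infty$.

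*Part 3.* Here $C_1^D\le q\le Q:=C_2^D$. Lemma 5 gives $\rho\le\bar\rho:=A_QQ$. Lemma 4 with $\varepsilon=1/2$ gives
$$\tfrac12\le s+\gamma\sqrt s\le(1+\gamma)\sqrt s,\qquad\text{where }\gamma=\sqrt{B_{1/2}/\min(1,C_1^D)} .$$
So $s\ge\eta:=(2+2\gamma)^{-2}$. With $\mu=(1+\bar\rho)^{-2}$, (5) yields
$$(1+\eta)\sigma^2+\mu\|f^*\|^2<\tilde R(\hat f_0)\le(1+\bar\rho)\tilde R(0).$$
The left side exceeds $\tilde R(0)$ when $\eta\sigma^2>(1-\mu)\|f^*\|^2$. ∎

**Proof of Corollary 3.** Keep the constants of part 3. Since $\tau_m\to0$, (4) gives $1\ge L_k/L_0\ge\lambda_k/\lambda_0\to1$ for each fixed $k$. By dominated convergence,
$$\sum_k(1-L_k)^2\|f_k^*\|^2=(1-L_0)^2\|f^*\|^2+o(1).$$
Substitute this into (2), and use $L_0\ge s\ge\eta$ and $1/(1-s)\le1+\bar\rho$. We obtain
$$\limsup_m\tilde R(\hat f_0)\le(1-\eta)\|f^*\|^2+(1+\bar\rho)\sigma^2 ,$$
so $c=\eta/\bar\rho$ works. ∎

## Appendix B: Multiplicities and eigenvalues of the Gaussian kernel

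We use two standard facts, valid for all $d\ge2$ [2, Chapter 2].

- **Dimension formula.** We have $M_k=b_k+b_{k-1}$, where $b_k=\binom{k+D}{D}$ and $b_{-1}=0$.

- **Funk–Hecke formula with Rodrigues' rule.** Let $F$ be smooth on $[-1,1]$. With respect to the uniform probability measure, the integral operator with kernel $F(\langle x,x'\rangle)$ acts on harmonics of degree $k$ as multiplication by
$$\frac{\Gamma(d/2)}{\sqrt\pi\,2^k\,\Gamma(k+D/2)}\int_{-1}^1F^{(k)}(t)\,(1-t^2)^{k+D/2-1}\,dt .$$

**Lemma 6 (Multiplicities).** The bounds (3) hold.

*Proof.* The product $b_k=\prod_{j=1}^D\frac{k+j}{j}$ lies between $(k+1)^D/D!$ and $(k+1)^D$, and $b_k\le M_k\le2b_k$. Also $b_k-b_{k-1}=\frac{D}{k+D}b_k$. So for $k\ge1$,
$$N_k=M_k-M_{k-1}=\frac{D\,b_k}{k+D}+\frac{D\,b_{k-1}}{k-1+D}\le\frac Dk\,M_k .\qquad∎$$

**Lemma 7 (Consecutive eigenvalues).** All $\lambda_k$ are positive, and the bounds (4) hold.

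*Proof.* The Gaussian kernel has $F(t)=e^{2(t-1)/\tau^2}$. Thus $\lambda_k=\int_{-1}^1w_k>0$, where
$$w_k(t)=\frac{\Gamma(d/2)}{\sqrt\pi}\cdot\frac{e^{2(t-1)/\tau^2}(1-t^2)^{k+D/2-1}}{\tau^{2k}\,\Gamma(k+D/2)} .$$
With $a=k+D/2$, this definition gives
$$(1-t^2)\,w_k=a\tau^2\,w_{k+1},\qquad t\,w_k=w_{k+1}-\frac{\tau^2}{2}\,w_{k+1}' . \tag{6}$$
The function $w_{k+1}$ vanishes at $\pm1$, so integrating the second identity gives $\int t\,w_k=\lambda_{k+1}$. Since $1-t^2\le2(1-t)$, the first identity then gives
$$a\tau^2\lambda_{k+1}\le2(\lambda_k-\lambda_{k+1}).$$
As $a>k$, this proves the lower bound in (4) and shows that the eigenvalues strictly decrease.

Next, multiply the second identity in (6) by $t$ and integrate by parts to get $\int t^2w_k=\lambda_{k+2}+\frac{\tau^2}2\lambda_{k+1}$. Adding the integral of the first identity gives
$$\lambda_k=\lambda_{k+2}+\Big(k+\frac d2\Big)\tau^2\lambda_{k+1}.$$
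The upper bound in (4) follows because $\lambda_{k+2}<\lambda_{k+1}$. ∎
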